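# Second-Order Blind Separation With an Arbitrary Dependence Graph: Generic Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Second-order independent component analysis (ICA) and its multidimensional extension require the sources to fall into mutually uncorrelated groups. We remove this requirement and let the correlated pairs form any non-complete graph $G$. The mixture is square, invertible and noise-free, and the source variances and covariances are generic over $Q$ stationary domains. We show that a count of degrees of freedom, applied to every subset of the mixing parameters, determines the required number of domains to within two. The count yields an integer $Q_0(G)$, computable by bipartite matching. With fewer than $Q_0$ domains, the mixing matrix is not identifiable. With $Q_0+1$, the Gaussian Fisher information is nonsingular, and some graphs need the extra domain. With $Q_0+2$, the mixing matrix is globally unique. These statements hold up to the indeterminacies that no number of domains can remove. If no closed neighborhood of $G$ contains another, the indeterminacies are order and scale, and the graph need not be known: it is the sparsest fit. Exactly three domains are required for every graph with minimum degree at least four and no cycle shorter than five.

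**Index Terms**—Blind source separation, dependent sources, Fisher information, graphical models, identifiability, second-order methods.

## I. INTRODUCTION

Blind source separation starts from observations

$$\mathbf x(t)=\mathbf A\mathbf s(t),\qquad 1\le t\le T, \tag{1}$$

where the invertible $m\times m$ matrix $\mathbf A$ and the sources $\mathbf s(t)$ are unknown. Second-order methods exploit changes in the source covariance between $Q$ domains, such as time intervals or experimental conditions [2]. Lahat, Cardoso and Messer [1] analyzed this setting for the multidimensional model of [3], in which correlations are confined to disjoint groups. They derived the Fisher information matrix (FIM), counted the degrees of freedom, and noted that three domains are needed, sufficiency being due to [4]. Exact conditions followed in [5], and unknown group sizes are treated in [6].

The group model makes dependence transitive. If each source is correlated with the next one, all of them merge into a single component and nothing is separated, even though almost all pairs are uncorrelated. This raises a more basic question: given any pattern of correlations, how many domains does blind separation take?

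Dependence beyond groups has been approached in several ways. Trees [7], topographic neighborhoods [8] and selected cross-correlations [9] have served as models for estimation. Identifiability has been obtained from restrictions on higher-order moments [10], and from domains that differ by rescaling the sources [11]. For nonlinear mixtures, a latent Markov network is recovered in [12] under a condition that requires more domains than the network has edges. For linear causal models, about $\log m$ domains suffice if they arise from suitably structured interventions [13]. These models differ from ours. We know of no earlier result that gives nearly matching necessary and sufficient numbers of domains for every dependence graph.

In this paper, we give such a result for generic source covariances. A local version of the count in [1, Sec. V-A] defines an integer $Q_0(G)$. For every non-complete graph, we prove the following, up to the unavoidable indeterminacies.

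- The least $Q$ for which the FIM is generically nonsingular is $Q_0$ or $Q_0+1$, and both values occur.
- The least $Q$ for which $\mathbf A$ is generically unique lies between $Q_0$ and $Q_0+2$.

For example, six domains suffice for sources on a ring, correlated up to any range below a quarter of its length. For a large random graph in which 90% of all pairs are correlated, 23 domains suffice with high probability. In both cases every source is recovered individually, together with the graph, although no group of sources is uncorrelated with the rest.

The proofs draw on ideas from other fields. The indeterminacies were determined in [14]. Counting on all subsets is modeled on Laman's theorem in rigidity theory [15]. Bounding a generic rank by orders of vanishing is the tropical method [16], and the fact that generic ties form a forest is familiar from [17]. Uniqueness through tangent spaces follows the pattern of [18], [19]. The new step is the double count in Appendix B, which loses only one domain whatever the graph.

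Section II describes the indeterminacies. Section III derives the FIM and defines $Q_0$. Section IV treats the rank of the FIM, and Section V treats global identifiability. Section VI evaluates the count on families of graphs. The main proofs are in the appendices.

Bold letters denote vectors and matrices, $\top$ denotes transposition, and $|\cdot|$ is the size of a set. The closed neighborhood $N[i]$ consists of vertex $i$ and its neighbors, and $N(i)=N[i]\setminus\{i\}$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the free entries of the source covariances. This polynomial never depends on $\mathbf A$.

## II. DEPENDENCE GRAPHS VERSUS MULTIDIMENSIONAL COMPONENTS

Let $G$ be a non-complete simple graph on $\{1,\dots,m\}$. A *null pair* is an unordered pair of distinct nonadjacent vertices, and $\mathcal Z$ is the set of null pairs. Let $\mathcal L_G$ be the space of symmetric matrices that vanish on $\mathcal Z$. Every source covariance is assumed to lie in $\mathcal L_G$.

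Suppose that a multiple of $s_k$ leaks into $s_i$. This creates a forbidden correlation between $s_i$ and $s_j$ whenever

$$j\in N[k]\setminus N[i].$$

We call such a $j$ a *witness* of the ordered pair $(i,k)$. The pair is *visible* if it has a witness. Otherwise $N[k]\subseteq N[i]$, and the pair is *silent*. The set of visible pairs is denoted by $\mathcal V$.

Silent leaks preserve the model, so no number of domains can detect them. Apart from relabeling, they are the only such transformations (Appendix A). If $G$ is a union of disjoint cliques, they are the block-diagonal indeterminacies of [1]. We call $G$ *separable* if its only silent pairs are the pairs $(i,i)$. The indeterminacies then reduce to order and scale, as in classical ICA.

## III. MODEL, FISHER INFORMATION AND DEGREES OF FREEDOM

### A. Piecewise Stationary Model

Domain $q$ contains $n_q$ independent zero-mean samples. Its source covariance $\mathbf S^{(q)}\in\mathcal L_G$ is positive definite, and its observed covariance is

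$$\mathbf R^{(q)}=\mathbf A\mathbf S^{(q)}\mathbf A^\top,\qquad q=1,\dots,Q. \tag{2}$$

We write $\mathbf S$ and $\mathbf R$ for the two $Q$-tuples. A *link* is an edge $\{k,l\}$ of $G$ or a loop $\{k,k\}$. Its *profile* is

$$\boldsymbol\sigma_{kl}=[S^{(1)}_{kl},\dots,S^{(Q)}_{kl}]^\top\in\mathbb R^Q .$$

The profiles are the free entries of $\mathbf S$. Genericity therefore means that correlations, as well as variances, change between domains.

### B. Fisher Information

Replace $\mathbf A$ by $\mathbf A(\mathbf I+\mathbf E)$ and $\mathbf S^{(q)}$ by $\mathbf S^{(q)}+\mathbf L^{(q)}$, with $\mathbf L^{(q)}\in\mathcal L_G$. In source coordinates, the first-order change in (2) is

$$\mathbf E\mathbf S^{(q)}+\mathbf S^{(q)}\mathbf E^\top+\mathbf L^{(q)}. \tag{3}$$

The nuisance terms $\mathbf L^{(q)}$ absorb every entry except those on null pairs. For $\{i,j\}\in\mathcal Z$, the remaining entries form the vector

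$$\Phi_{ij}(\mathbf E)=\sum_{k\in N[j]}E_{ik}\boldsymbol\sigma_{kj}+\sum_{k\in N[i]}E_{jk}\boldsymbol\sigma_{ki}\in\mathbb R^Q. \tag{4}$$

The entry $E_{ik}$ appears exactly in those $\Phi_{ij}$ for which $j$ is a witness of $(i,k)$. Silent entries do not appear. We regard $\Phi=(\Phi_{ij})_{\{i,j\}\in\mathcal Z}$ as a linear map on the matrices supported on $\mathcal V$.

For Gaussian data, the information per sample on a covariance matrix is the inverse of the covariance of the products $s_is_j$. Eliminating the nuisance terms by a Schur complement gives the FIM of the visible parameters as the quadratic form

$$\mathcal I(\mathbf E)=\sum_{q=1}^Q n_q\,\boldsymbol\varphi_q^\top\mathbf C_q^{-1}\boldsymbol\varphi_q . \tag{5}$$

Here $\boldsymbol\varphi_q$ collects the $q$th entries of the vectors (4). The positive-definite matrix $\mathbf C_q$ is indexed by $\mathcal Z$ and has entries $S^{(q)}_{ik}S^{(q)}_{jl}+S^{(q)}_{il}S^{(q)}_{jk}$. Hence the FIM is nonsingular if and only if $\Phi$ is injective.

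### C. Degrees of Freedom

After the silent parameters are discarded, the model has

$$N_{\rm model}(G)=|\mathcal V|+Q\dim\mathcal L_G \tag{6}$$

parameters. The number of entries in the data exceeds this by $Q|\mathcal Z|-|\mathcal V|$. For disjoint cliques, this is the count of [1].

For other graphs, a surplus of equations in one place may hide a deficit in another. We therefore count on every nonempty subset $U\subseteq\mathcal V$. Define

$$\Gamma(U)=\big\{\{i,j\}: j\text{ is a witness of some }(i,k)\in U\big\},$$

$$\rho(G)=\max_{U}\frac{|U|}{|\Gamma(U)|},\qquad Q_0(G)=\lceil\rho(G)\rceil . \tag{7}$$

By Hall's theorem, $Q\ge Q_0$ if and only if each visible pair can be assigned to an equation (4) in which it appears, with at most $Q$ pairs per equation. Thus $Q_0$ is computable in polynomial time.

## IV. RANK OF THE FISHER INFORMATION

If the coefficients in (4) were all independent, an assignment would imply generic full rank. They are not, because each profile recurs in many equations. Moreover, the FIM no longer splits into pairs of groups as it does in [1]. The next theorem shows that the repeated coefficients can lower the rank, but that one more domain always restores it.

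**Theorem 1:** Let $G$ be any non-complete graph.

(a) If $Q<Q_0(G)$, the FIM (5) is singular for all source covariances.

(b) If $Q\ge Q_0(G)+1$, it is nonsingular for generic source covariances.

(c) The bound in (b) is best possible. For every integer $r\ge3$, there is a graph with $Q_0=r$ whose FIM is singular for all source covariances when $Q=r$.

For (a), note that some $U$ has $|U|>Q|\Gamma(U)|$. The entries indexed by $U$ then outnumber the scalar equations that contain them. Parts (b) and (c) are proved in Appendices B and C.

## V. IDENTIFIABILITY

### A. Uniqueness of the Mixing Matrix and of the Graph

A nonsingular FIM excludes only nearby solutions with the same graph. We now consider all solutions. An *alternative* is a triple $(G',\mathbf A',\mathbf S')$, with $\mathbf A'$ invertible and $\mathbf S'\in\mathcal L_{G'}^Q$, that produces the same matrices (2). It is *equivalent* to the true triple if

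$$\mathbf A'\mathcal L_{G'}\mathbf A'^\top=\mathbf A\mathcal L_G\mathbf A^\top . \tag{8}$$

By Appendix A, (8) means that $G'$ is a relabeling of $G$ and that the relabeled sources differ from the true ones only by silent leaks. For separable $G$, they differ only by scale.

**Theorem 2:** Let $G$ be any non-complete graph, let $\mathbf S$ be generic, and let $\mathbf A$ be any invertible matrix.

(a) If $Q<Q_0(G)$, there are inequivalent alternatives arbitrarily close to the true triple, with the same graph and positive-definite covariances.

(b) If $Q\ge Q_0(G)+2$, an alternative is equivalent to the true triple in each of the following cases:

1. $G'$ is isomorphic to $G$;
2. $G$ is separable, and $G'$ has at most as many edges as $G$;
3. $G'$ is non-complete, $Q\ge Q_0(G')+2$, and $\mathbf S'$ is generic for $G'$.

The proof is in Appendix D. Cases 1 and 2 place no genericity condition on the alternative. Case 2 is fully blind: every invertible demixing matrix that minimizes the number of output pairs correlated in some domain recovers all the sources.

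### B. Three Domains

The lower bound is attained on a large class of graphs. For these, overlapping dependence costs no more domains than the group model does.

**Theorem 3:** Let $G$ have at least one edge. Suppose that every neighbor of every vertex $k$ belongs to a set of four neighbors of $k$ that are pairwise nonadjacent, and no two of which have a common neighbor other than $k$. Then $G$ is separable and $Q_0(G)=3$. With $Q=3$ and generic $\mathbf S$, the FIM is nonsingular, and every alternative with at most as many edges as $G$ is equivalent to the true triple.

The proof is in Appendix E. The hypothesis holds if $G$ has minimum degree at least four and no cycle of length three or four.

### C. Maximum Likelihood

These results extend the efficiency statement of [1] to an unknown dependence graph.

**Corollary 1:** Let $G$ be separable, $Q\ge Q_0(G)+2$, and $\mathbf S$ generic. Let the data be Gaussian, with $T\to\infty$ and all $n_q/T>0$ fixed. Maximize the likelihood over all models with at most as many edges as $G$. With probability tending to one, a maximizer exists and, after reordering and rescaling, has graph $G$ and mixing matrix $\mathbf A(\mathbf I+\widehat{\mathbf E})$, where $\widehat{\mathbf E}$ has zero diagonal. The error $\sqrt T\,\widehat{\mathbf E}$ is asymptotically centered normal, with the Cramér–Rao covariance $(\mathcal I/T)^{-1}$.

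The proof is at the end of Appendix D.

### D. Markov Networks and Stationary Noise

Suppose that $G$ describes conditional dependence, so that the inverse source covariances lie in $\mathcal L_G$. Inverting (2) gives a model of the same form with mixing matrix $\mathbf A^{-\top}$. Theorems 1–3 therefore hold for Gaussian Markov networks with the same $Q_0$, the silent transformations being transposed.

The uniqueness proof does not use positive definiteness. If every matrix in (2) contains the same unknown additive noise covariance, Theorem 2(b) applies to the differences $\mathbf R^{(q)}-\mathbf R^{(1)}$. Hence $Q_0+3$ domains suffice to identify the mixing matrix in that case.

## VI. EXAMPLES

Upper bounds on $\rho$ follow from a charging rule. Let each visible pair distribute one unit among the equations in which it appears. If no equation receives more than $r$, then $|U|\le r|\Gamma(U)|$ for all $U$, so $\rho\le r$.

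Charge a nonadjacent pair $(i,j)$ to $\{i,j\}$, and let each adjacent visible pair spread its unit evenly over its witnesses. This gives

$$\frac{|\mathcal V|}{|\mathcal Z|}\le\rho\le 2+\max_{\{i,j\}\in\mathcal Z}\ \sum_{k\in N(i)\cap N(j)}\left(\frac1{|N[k]\setminus N[i]|}+\frac1{|N[k]\setminus N[j]|}\right). \tag{9}$$

For disjoint cliques, (9) gives $Q_0=2$. The known thresholds, two for uncorrelated sources and three for larger groups, are $Q_0$ and $Q_0+1$. Table I lists other families. None of its entries grows with the number of sources.

**TABLE I.** Domains that suffice by Theorem 2(b), for non-complete graphs.

| Dependence graph | $\rho$ | Sufficient $Q$ |
|---|---|---|
| No cycle of length 3 or 4, including trees | $\le4$ | $6$ |
| Ring with correlation range $b<m/4$ | $\le4$ | $6$ |
| At most $\lambda$ common neighbors per pair, all degrees $\ge3\lambda+1$ | $\le3$ | $5$ |
| Maximum degree $\Delta$ | $\le2\Delta+2$ | $2\Delta+4$ |
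| Random, fixed edge probability $0<p<1$, $m\to\infty$ | $\to2/(1-p)$ in probability | $\lfloor 2/(1-p)\rfloor+3$, with probability $\to1$ |

The first and fourth rows follow directly from (9). In the third row, every denominator in (9) is at least $2\lambda$.

For the ring, charge the adjacent pair $(i,i\pm t)$, $1\le t\le b$, to the witness $i\pm(t+b)$. Each null pair then receives at most two units from adjacent pairs and two from nonadjacent pairs.

For the random graph, Chernoff's inequality and a union bound show that, with probability tending to one, all pairs of distinct vertices have $(p^2+o(1))m$ common neighbors and $(p(1-p)+o(1))m$ witnesses. Also $|\mathcal Z|=(1-p+o(1))m^2/2$. Both sides of (9) therefore tend to $2/(1-p)$. The ring is separable, and so is the random graph on this event.

## VII. CONCLUSION

For square noise-free mixtures with generic covariances, second-order separation does not require uncorrelated groups. For every non-complete dependence graph, a local count of degrees of freedom gives the threshold for a nonsingular FIM to within one domain, and the threshold for global uniqueness to within two. We have not determined whether any graph needs $Q_0+2$ domains. The results give neither a lower bound on the smallest eigenvalue of the FIM nor an efficient algorithm for finding the sparsest fit.

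## APPENDIX A
## THE INDETERMINACIES

The following is essentially the description in [14]. We include a short proof.

*Property A.1:* An invertible $\mathbf M$ satisfies $\mathbf M\mathcal L_G\mathbf M^\top=\mathcal L_{G'}$ if and only if $\mathbf M=\mathbf P\mathbf Z$, where the permutation $\mathbf P$ maps $G$ onto $G'$ and $\mathbf Z$ is supported on the silent pairs of $G$.

*Proof:* Let $\mathbf Z$ be invertible and supported on silent pairs, and let $\mathbf L\in\mathcal L_G$. If $Z_{ik}L_{kl}Z_{jl}\ne0$, then $l\in N[k]\subseteq N[i]$, so $i\in N[l]\subseteq N[j]$. Thus $\mathbf Z\mathcal L_G\mathbf Z^\top\subseteq\mathcal L_G$, with equality by dimension.

Conversely, write $\mathbf M=\mathbf P\mathbf Z$ with no zero on the diagonal of $\mathbf Z$, and relabel $G'$ so that $\mathbf Z\mathcal L_G\mathbf Z^\top=\mathcal L_{G'}$. Let $Z_{ik}\ne0$ and $l\in N[k]$. Choose $\mathbf v$ supported on $\{k,l\}$ such that entries $i$ and $l$ of $\mathbf Z\mathbf v$ are nonzero. Since $\mathbf v\mathbf v^\top\in\mathcal L_G$, the vertices $i$ and $l$ are equal or adjacent in $G'$. Taking $i=k$ shows that $G\subseteq G'$, so $G=G'$ by dimension. For general $i$, we obtain $N[k]\subseteq N[i]$. $\square$

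## APPENDIX B
## PROOF OF THEOREM 1(b)

Injectivity of $\Phi$ is the nonvanishing of a maximal minor, which is a polynomial in the profiles. It suffices to find one choice of profiles for which $\Phi$ is injective. The corresponding matrices need not be positive definite.

*Choice of profiles.* Number the links $1,2,\dots$, with all loops first. To the link $e$ with number $p$, assign

$$w_e=2^p,\qquad \mathbf c_e=[1,p,\dots,p^{Q-1}]^\top,\qquad \boldsymbol\sigma_e=\tau^{w_e}\mathbf c_e,$$

where $\tau$ is an indeterminate. We use three facts.

- (F1) Any $Q$ or fewer of the vectors $\mathbf c_e$ are linearly independent.
- (F2) No nonempty signed sum of distinct weights $w_e$ is zero.
- (F3) Every loop has smaller weight than every edge.

Suppose that $\Phi$ is injective for no real $\tau$. Then it has a nonzero kernel vector over $\mathbb R(\tau)$. After clearing denominators, we obtain a kernel vector $\mathbf E$ with polynomial entries. Let $U\subseteq\mathcal V$ be its support, and for $(i,k)\in U$ let $\alpha_{ik}$ be the order of vanishing of $E_{ik}$ at $\tau=0$.

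For $\{i,j\}\in\Gamma(U)$, the sum (4) has at least one nonzero term. Let $\beta_{ij}=\beta_{ji}$ be the least order of vanishing among its terms. Then

$$\beta_{ij}\le\alpha_{ik}+w_{kj}\quad\text{for all }(i,k)\in U\text{ and all its witnesses }j. \tag{10}$$

Call the triple $(i,k,j)$ *leading* if equality holds in (10). We count the number $n^\star$ of leading triples in two ways.

*Count by equations.* Fix $\{i,j\}\in\Gamma(U)$. The links in the first sum of (4) contain $j$, and those in the second contain $i$. No link contains both, so all these links are distinct. The coefficient of $\tau^{\beta_{ij}}$ in $\Phi_{ij}(\mathbf E)=\mathbf 0$ is therefore a nontrivial linear relation among distinct vectors $\mathbf c_e$, with one term for each leading triple $(i,k,j)$ or $(j,k,i)$. By (F1), it has at least $Q+1$ terms. Hence

$$n^\star\ge(Q+1)|\Gamma(U)|. \tag{11}$$

*Count by rows.* Fix $i$ and form a bipartite graph $F_i$. Its left vertices are the $k$ with $(i,k)\in U$. Its right vertices are separate copies of the $j$ with $\{i,j\}\in\Gamma(U)$. Join $k$ to $j$ when $(i,k,j)$ is leading, and label this edge by the link $\{k,j\}$.

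The labels in $F_i$ are distinct. Otherwise $(i,k,j)$ and $(i,j,k)$ would both be leading for some adjacent $j,k$, which gives

$$\beta_{ij}+\beta_{ik}=\alpha_{ik}+\alpha_{ij}+2w_{kj}.$$

In that case $j$ and $k$ lie outside $N[i]$. So $j$ is a witness of $(i,j)$, and $k$ is a witness of $(i,k)$. By (10),

$$\beta_{ij}+\beta_{ik}\le\alpha_{ij}+w_{jj}+\alpha_{ik}+w_{kk}.$$

It follows that $2w_{kj}\le w_{jj}+w_{kk}$, contrary to (F3).

Every edge of $F_i$ satisfies $w_{kj}=\beta_{ij}-\alpha_{ik}$. Around a cycle, the alternating sum of the weights would telescope to zero. Since the labels are distinct, (F2) excludes this. Thus each $F_i$ is a forest.

Together, the forests have $|U|$ left vertices and $2|\Gamma(U)|$ right vertices, since each null pair is counted from both ends. A nonempty forest has fewer edges than vertices, so

$$n^\star<|U|+2|\Gamma(U)|. \tag{12}$$

*Conclusion.* By (11) and (12), $|U|>(Q-1)|\Gamma(U)|$. This contradicts $Q-1\ge Q_0\ge\rho$. $\square$

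## APPENDIX C
## PROOF OF THEOREM 1(c)

The construction adapts a known phenomenon: general quiver representations can have more homomorphisms than a dimension count predicts [20].

Take a core consisting of disjoint sets $I,J,K,\{l\}$, with $|I|=|J|=r+1$ and $|K|=r(r+1)-1$. Join all core pairs except those in $I\times J$. Put $C_1=I\cup K$ and $C_2=J\cup\{l\}$. Add two sets $X_1,X_2$ of $n$ vertices each, and join each vertex of $X_a$ to exactly the vertices of $C_a$.

*The count.* The visible pairs inside $C_1$ or inside $C_2$ form the set

$$U_0=(I\times K)\cup(J\times\{l\}).$$

Their witness sets are $J$ and $I$, respectively. Spreading their charges evenly puts $|K|/|J|+1/|I|=r$ on each null pair between $I$ and $J$. Thus $|U_0|=r|\Gamma(U_0)|$.

The pairs in $C_a\times X_a$ are silent. Charge the remaining pairs as follows.

- A pair in $C_a\times C_b$, $a\ne b$, spreads its unit over its $n$ witnesses in $X_b$.
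- A pair in $X_a\times C_a$ spreads its unit over its $n-1$ witnesses in $X_a$.
- A nonadjacent pair with an endpoint outside the core charges its own null pair.

None of these charges reaches $\Gamma(U_0)$. Every other null pair receives $2+O(r^2/n)\le3$ for large $n$. Hence $\rho=r$.

*The kernel.* Let $Q=r$. For $\mathbf E$ supported on $U_0$, the only equations are

$$\sum_{k\in K}E_{ik}\boldsymbol\sigma_{kj}=-E_{jl}\boldsymbol\sigma_{li},\qquad i\in I,\ j\in J. \tag{13}$$

Consider the map $\mathbf z\mapsto(\sum_kz_k\boldsymbol\sigma_{kj})_{j\in J}$ from $\mathbb R^K$ to $(\mathbb R^r)^J$. If it has a nonzero kernel vector, placing this vector in one row $i$ solves (13).

Otherwise its image is a hyperplane $\{(\mathbf v_j)_j:\sum_j\boldsymbol\omega_j^\top\mathbf v_j=0\}$. The $r+1$ vectors $\boldsymbol\omega_j\in\mathbb R^r$ are dependent, so we can choose $E_{jl}$, not all zero, with $\sum_jE_{jl}\boldsymbol\omega_j=\mathbf 0$. For each $i$, the right-hand side of (13) then lies in the hyperplane, and (13) can be solved for row $i$. In both cases $\Phi$ is not injective. $\square$

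## APPENDIX D
## PROOFS OF THEOREM 2 AND COROLLARY 1

Let $\psi_G(\mathbf A,\mathbf S)=\mathbf R$ be the map (2). Let $\mathcal T_G(\mathbf S)$ be the space of all $Q$-tuples of the form (3). The differential of $\psi_G$ has image $\mathbf A\mathcal T_G(\mathbf S)\mathbf A^\top$, of dimension

$$Q\dim\mathcal L_G+\operatorname{rank}\Phi. \tag{14}$$

*Proof of Theorem 2(a):* For generic $\mathbf S$, the rank (14) is maximal and hence locally constant. The fiber of $\psi_G$ is then locally a manifold of dimension $m^2-\operatorname{rank}\Phi$. By Theorem 1(a), this exceeds $m^2-|\mathcal V|$. By Property A.1, the equivalent alternatives with graph $G$ lie in finitely many manifolds of dimension $m^2-|\mathcal V|$. Hence the fiber contains inequivalent points arbitrarily near the true one. Positive definiteness persists near that point. $\square$

For uniqueness, we use the system

$$\Phi_{ij}(\mathbf E(\mathbf c))=y_{ij}\mathbf c\qquad\text{for all }\mathbf c\in\mathbb R^Q,\ \{i,j\}\in\mathcal Z. \tag{15}$$

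Its unknowns are the scalars $y_{ij}$ and a linear map $\mathbf E(\cdot)$ into the matrices supported on $\mathcal V$. It is a finite homogeneous linear system with coefficients polynomial in $\mathbf S$. If it has only the zero solution for one $\mathbf S$, the same holds generically. We then call $(G,Q)$ *decisive*.

For a decisive pair, $\Phi$ is generically injective, as one sees by taking $y=0$. Moreover, for generic $\mathbf S$, every real symmetric $\mathbf Y$ satisfies

$$(c_1\mathbf Y,\dots,c_Q\mathbf Y)\in\mathcal T_G(\mathbf S)\ \text{ for all }\mathbf c\quad\Longrightarrow\quad\mathbf Y\in\mathcal L_G. \tag{16}$$

Indeed, choose a representation (3) for each standard basis vector $\mathbf c$, discard the silent entries, and extend linearly. This solves (15) with $y_{ij}=Y_{ij}$.

Now extend $\psi_G$ to complex matrices, and let $\mathcal M_G$ be the Zariski closure of its image. This variety is irreducible and invariant under congruence. By (6) and (14),

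$$\dim\mathcal M_G\le N_{\rm model}(G),\quad\text{with equality if }(G,Q)\text{ is decisive}. \tag{17}$$

*Property D.1:* Let $(G,Q)$ be decisive and $\mathbf S$ generic. Every alternative satisfies $\mathcal M_G\subseteq\mathcal M_{G'}$. If the two varieties are equal, then $\mathbf A'\mathcal L_{G'}\mathbf A'^\top\subseteq\mathbf A\mathcal L_G\mathbf A^\top$.

*Proof:* We use generic smoothness [21, Cor. III.10.7] in the following form. For a dominant morphism from a nonsingular complex variety, there is a dense open set of nonsingular points of the target such that the differential is surjective at *every* preimage of each of these points.

Let $\mathcal O_{G'}\subseteq\mathcal M_{G'}$ be the largest such open set for $\psi_{G'}$. It is invariant under congruence. Intersect all $\mathcal O_{G'}$ for which $\mathcal M_{G'}=\mathcal M_G$, and then remove all $\mathcal M_{G'}$ that do not contain $\mathcal M_G$. There are finitely many graphs, so the result is a dense open invariant subset of $\mathcal M_G$. It contains $\mathbf R$ for generic $\mathbf S$ and every $\mathbf A$. This proves the first assertion.

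If $\mathcal M_{G'}=\mathcal M_G$, both differentials map onto the tangent space at $\mathbf R$. Hence

$$\mathbf A'\mathcal T_{G'}(\mathbf S')\mathbf A'^\top=\mathbf A\mathcal T_G(\mathbf S)\mathbf A^\top.$$

Since $\mathcal T_{G'}(\mathbf S')$ contains $\mathcal L_{G'}^Q$, the second assertion follows from (16). $\square$

*Proof of Theorem 2(b):* Take $\mathbf c$ in (15) to be the $q$th standard basis vector. Then $\mathbf E(\mathbf c)$ lies in the kernel of the map $\Phi$ formed from the other $Q-1\ge Q_0+1$ domains. By Theorem 1(b), this kernel is generically zero for every $q$. Thus $\mathbf E(\cdot)=0$ and $y=0$, so $(G,Q)$ is decisive.

In case 1, the varieties coincide. Property D.1 gives one inclusion in (8), and the two spaces have the same dimension.

In case 2, $G$ has $m^2-m$ visible pairs, the largest possible number, and $\dim\mathcal L_{G'}\le\dim\mathcal L_G$. By Property D.1 and (17),

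$$N_{\rm model}(G)=\dim\mathcal M_G\le\dim\mathcal M_{G'}\le N_{\rm model}(G')\le N_{\rm model}(G).$$

Equality holds throughout. Therefore $\dim\mathcal L_{G'}=\dim\mathcal L_G$, and $\mathcal M_{G'}=\mathcal M_G$ by irreducibility. We conclude as in case 1.

In case 3, Property D.1 applies in both directions. It gives equality of the varieties, and then both inclusions in (8). $\square$

*Proof of Corollary 1:* By the preceding arguments, each competing variety either equals $\mathcal M_G$ or does not contain $\mathbf R$. Since $\mathbf R$ is a nonsingular point, the nearby real points of $\mathcal M_G$ form a manifold of dimension $N_{\rm model}(G)$. The map $(\mathbf E,\mathbf S')\mapsto\psi_G(\mathbf A(\mathbf I+\mathbf E),\mathbf S')$, with zero-diagonal $\mathbf E$, is an immersion of that dimension at $(\mathbf 0,\mathbf S)$. It is therefore a chart near $\mathbf R$. Shrink the chart so that all its $\mathbf S'$ are generic.

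Any covariance tuple at least as likely as $\mathbf R$ is at least as close to the sample covariances in weighted Kullback–Leibler divergence. The sample covariances converge to $\mathbf R$. With probability tending to one, all such tuples in the competing models therefore lie in a compact part of the chart. A maximizer then exists, and Theorem 2(b) makes its decomposition unique up to order and scale. The chart is a regular curved exponential family with efficient information (5), so the classical asymptotic normality of a consistent maximum likelihood estimator applies [22, Ch. 5]. $\square$

## APPENDIX E
## PROOF OF THEOREM 3

Every adjacent ordered pair has a witness in its set of four, so $G$ is separable. Since $G$ has an edge, $|\mathcal V|=m^2-m>2|\mathcal Z|$, which gives $Q_0\ge3$.

We show that $(G,3)$ is decisive. This makes the FIM generically nonsingular, so that $Q_0=3$ by Theorem 1(a). Uniqueness then follows from the proof of case 2 above, which uses only decisiveness and separability.

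Choose $\mathbf u,\mathbf d_1,\dots,\mathbf d_m\in\mathbb R^3$, any three of which are linearly independent. Set $\boldsymbol\sigma_{kk}=\mathbf d_k$, and set $\boldsymbol\sigma_{kl}=\varepsilon\mathbf u$ on every edge. In (15), replace $y_{ij}$ by $\varepsilon y_{ij}$, replace $E_{ij}$ by $\varepsilon E_{ij}$ for all nonadjacent $i,j$, and divide by $\varepsilon$. The resulting system is polynomial in $\varepsilon$. At $\varepsilon=0$ it reads

$$E_{ij}(\mathbf c)\mathbf d_j+E_{ji}(\mathbf c)\mathbf d_i+\sum_{k\in N(i)\cap N(j)}\big(E_{ik}(\mathbf c)+E_{jk}(\mathbf c)\big)\mathbf u=y_{ij}\mathbf c. \tag{18}$$

It suffices to show that (18) has only the zero solution, since full column rank persists for small $\varepsilon\ne0$.

Fix $k$ and a set $W$ of four neighbors as in the hypothesis. For distinct $i,j\in W$, put $\mathbf c=\mathbf d_i$ and compare the coefficients of $\mathbf u$ in the basis $\mathbf d_i,\mathbf d_j,\mathbf u$. This gives

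$$E_{jk}(\mathbf d_i)=-E_{ik}(\mathbf d_i). \tag{19}$$

There is a relation $\sum_{i\in W}\lambda_i\mathbf d_i=\mathbf 0$ with all $\lambda_i\ne0$. Put $a_i=\lambda_iE_{ik}(\mathbf d_i)$. Applying the linear form $E_{jk}$ to the relation and using (19) gives

$$2a_j=\sum_{i\in W}a_i\qquad\text{for each }j\in W.$$

Summing over the four values of $j$ shows that $\sum_ia_i=0$, so every $a_j$ is zero. By (19), each $E_{jk}$ with $j\in W$ vanishes on a spanning set, and hence is zero.

Thus $E_{ik}=0$ for all adjacent $i,k$. Taking $\mathbf c=\mathbf u$ in (18) now gives $y_{ij}=0$, and then (18) gives $E_{ij}=E_{ji}=0$. $\square$
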